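\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\kls}{\hat k_{LS}}
\newcommand{\muls}{\hat\mu_{LS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{The Exact Berry-Ess\'een Rates of Vasicek Model Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the order and the leading constant of the Kolmogorov distance to the Normal law for the moment and least squares estimators in a Vasicek model driven by a general Gaussian process of index $\beta\in(1/2,1)$. For the drift coefficient the order is $T^{2\beta-3/2}$ when $\beta<3/4$ and $(\log T)^{-1/2}$ when $\beta=3/4$. It is caused by an explicit bias, which can be removed. For the mean $\mu$ the order is $T^{-\beta}$ for the sample mean and $T^{\beta-2}$ for the least squares estimator; when $\mu=0$ these become $T^{-1}$ and $T^{2\beta-3}$. The upper bounds do not require self-similarity, and the constants are evaluated for self-similar noise. This improves all four bounds of Chen and Cheng.
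\end{abstract}
\maketitle

\section{Introduction}

Vasicek \cite{Vas} modelled the short interest rate by a linear equation which pulls it back to a fixed level. With a Gaussian noise of fractional type, the same equation describes mean reversion under long memory. Inference on its coefficients rests on central limit theorems, and this paper finds the size of the error in those theorems.

\begin{definition}
Let $k>0$, $\mu\in\R$, and let $G$ be a continuous centered Gaussian process with covariance $R$. The Vasicek process is the solution of
\begin{equation}\label{sde}
\mathrm{d}V_t=k(\mu-V_t)\dif t+\mathrm{d}G_t,\qquad V_0=0.
\end{equation}
Thus $V_t=\mu(1-e^{-kt})+X_t$, where $X_t=\int_0^te^{-k(t-s)}\dif G_s$.
\end{definition}

Our standing assumption is that of Chen and Zhou \cite{CZ}, written in the integrated form in which it is used in \cite{CZ,CC}.

\begin{hypothesis}\label{h1}
There are $\beta\in(1/2,1)$, $C_\beta>0$, $C_\beta'\ge0$ and a symmetric measurable function $\Psi$ such that $R(t,s)=\int_0^t\int_0^s\gamma(u,v)\dif v\dif u$, where
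\[
\gamma(t,s)=C_\beta|t-s|^{2\beta-2}+\Psi(t,s),\qquad |\Psi(t,s)|\le C_\beta'(ts)^{\beta-1}.
\]
\end{hypothesis}

The next assumption is imposed in \cite{CC} for the estimators of $\mu$. Here it serves to evaluate constants.

\begin{hypothesis}\label{h2}
$G$ is self-similar with index $\beta$, and $\E[G_1^2]=1$.
\end{hypothesis}

\begin{remark}
Under both hypotheses, $\Psi(\lambda t,\lambda s)=\lambda^{2\beta-2}\Psi(t,s)$ a.e.\ for each $\lambda>0$. By Fubini's theorem we may and do take $\Psi(t,s)=(ts)^{\beta-1}\psi(s/t)$, with $\psi$ bounded and $\psi(x)=\psi(1/x)$. We then put
\[
r(u)=\int_0^1\gamma(u,v)\dif v,\qquad \Lambda=\int_0^1r(u)^2\dif u,\qquad \vartheta=1-\frac{\psi(1)}{2\beta-1},
\]
the last only when $\psi$ is continuous at $1$. Since $\int_0^1r=1$ and $|r(u)|\le Cu^{\beta-1}$ on $(0,1]$, we have $1\le\Lambda<\infty$. For fractional Brownian motion, $\vartheta=1$ and $\Lambda=2\beta^2\bigl(\frac1{4\beta-1}+\frac{\Gamma(2\beta)^2}{\Gamma(4\beta)}\bigr)$. For the normalized subfractional and bifractional Brownian motions of \cite[Examples 1.6, 1.7]{CZ}, $\psi$ is smooth and nonpositive, so $\vartheta\ge1$.
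\end{remark}

Suppose that $(V_t)_{0\le t\le T}$ is observed. The moment estimators are
\[
\hat\mu=\frac1T\int_0^TV_t\dif t,\qquad
\hat k=\biggl[\frac{\frac1T\int_0^TV_t^2\dif t-\hat\mu^2}{C_\beta\Gamma(2\beta-1)}\biggr]^{-\frac1{2\beta}},
\]
and the least squares estimators are
\[
\kls=\frac{V_T\hat\mu-\int_0^TV_t\dif V_t}{\int_0^TV_t^2\dif t-T\hat\mu^2},\qquad
\muls=\frac{\frac{V_T}{T}\int_0^TV_t^2\dif t-\hat\mu\int_0^TV_t\dif V_t}{V_T\hat\mu-\int_0^TV_t\dif V_t}.
\]
As in \cite{CC}, $\int_0^TV_t\dif V_t$ means $k\int_0^TV_t(\mu-V_t)\dif t$ plus the Skorohod integral $\int_0^TV_t\dif G_t$. Consistency and limit laws were studied by Xiao and Yu \cite{XY} and Nourdin and Tran \cite{NT} for fractional noise, and by Pei \cite{Pei} under Hypothesis \ref{h1}.

To normalize the estimators, put $R_T=R(T,T)$, $\alpha=C_\beta\Gamma(2\beta-1)k^{-2\beta}$ and
\[
\sigma_\beta^2=(4\beta-1)\Bigl[1+\frac{\Gamma(3-4\beta)\Gamma(4\beta-1)}{\Gamma(2\beta)\Gamma(2-2\beta)}\Bigr]\quad(\beta<3/4),\qquad \sigma_{3/4}^2=\frac4\pi .
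\]
Let $s_T$ be $\sqrt T$, $\sqrt{T\log T}$ or $T^{2\beta-1}$ according as $\beta<3/4$, $\beta=3/4$ or $\beta>3/4$. Define, with $\beta\le3/4$ in the first line,
\begin{align*}
\zeta_T&=\frac{2\beta T(\hat k-k)}{\sqrt k\,\sigma_\beta s_T},&
\zeta_T^{LS}&=\frac{T(\kls-k)}{\sqrt k\,\sigma_\beta s_T},\\
\eta_T&=\frac{kT(\hat\mu-\mu)}{\sqrt{R_T}},&
\eta_T^{LS}&=\frac{kT(\muls-\mu)}{\sqrt{R_T}}.
\end{align*}
Let $\Phi$ and $\phi$ be the standard Normal distribution function and density, and write $d(\xi)=\sup_{z\in\R}|\Pro(\xi\le z)-\Phi(z)|$. The main results of Chen and Cheng \cite{CC} are
\[
d(\zeta_T)\le CT^{-\min\{1/3,\,3/2-2\beta\}},\qquad d(\zeta_T^{LS})\le CT^{-(3/4-\beta)}
\]
under Hypothesis \ref{h1} with $\beta<3/4$, and
\[
d(\eta_T)\le CT^{-\beta/2},\qquad d(\eta_T^{LS})\le CT^{-(1-\beta)/2}
\]
under both hypotheses.

The closest later work is that of Douissi \cite{Dou}. For fractional Brownian motion and the two moment estimators, it gives upper bounds of orders $T^{2\beta-3/2}$ and $T^{-\beta}$ in the Wasserstein distance. It also treats Hurst indices below $1/2$ and discrete observations, which we do not consider. More is known when $\mu$ is given. Under Hypothesis \ref{h1}, Chen and Zhou \cite{CZ} then obtain the Kolmogorov bounds $T^{2\beta-3/2}$ for the moment estimator and $T^{-\min\{1/2,3-4\beta\}}$ (for $\beta\ne5/8$) for the least squares estimator. For fractional Brownian motion, Tudor and Yoshida \cite{TY} give an Edgeworth expansion of the moment estimator, with a correction of order $T^{-\min\{1/2,3-4\beta\}}$. We know of no earlier lower bound for any of the four distances above.

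Our first theorem concerns the drift coefficient. Put
\[
p_T=\frac k2\int_{[0,T]^2}e^{-k|t-s|}\Psi(t,s)\dif t\dif s,\qquad
\delta_T=\begin{cases}T^{-\min\{1/2,\,3-4\beta\}},&\beta<3/4,\\ 1/\log T,&\beta=3/4.\end{cases}
\]
Both $p_T$ and $R_T/T$ are $O(T^{2\beta-1})$, and $\delta_T=o(T^{2\beta-1}/s_T)$.

\begin{theorem}\label{thm-k}
Assume Hypothesis \ref{h1} with $\beta\in(1/2,3/4]$, and let
\[
b_T=\frac{R_T/T-p_T}{k^{3/2}\alpha\sigma_\beta s_T},\qquad
b_T^{LS}=\frac{R_T/T}{k^{3/2}\alpha\sigma_\beta s_T}.
\]
There is a constant $C$ such that, for all large $T$,
\begin{align}
\sup_{z\in\R}\bigl|\Pro(\zeta_T\le z)-\Phi(z-b_T)\bigr|&\le C\delta_T,\label{k-me}\\
\sup_{z\in\R}\bigl|\Pro(\zeta_T^{LS}\le z)-\Phi(z-b_T^{LS})\bigr|&\le C\delta_T.\label{k-ls}
\end{align}
Consequently
\begin{equation}\label{k-dist}
d(\zeta_T)=\frac{|b_T|}{\sqrt{2\pi}}+O(\delta_T),\qquad
d(\zeta_T^{LS})=\frac{b_T^{LS}}{\sqrt{2\pi}}+O(\delta_T).
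\end{equation}
In particular, both distances are $O(T^{2\beta-3/2})$ if $\beta<3/4$ and $O((\log T)^{-1/2})$ if $\beta=3/4$. If Hypothesis \ref{h2} also holds, then
\begin{equation}\label{k-lim}
d(\zeta_T^{LS})\sim\frac{1}{\sqrt{2\pi}\,k^{3/2}\alpha\sigma_\beta}\,\frac{T^{2\beta-1}}{s_T},
\qquad \frac{d(\zeta_T)}{d(\zeta_T^{LS})}\to|\vartheta|,
\end{equation}
the second statement provided that $\psi$ is continuous at $1$.
\end{theorem}

For $\beta>3/4$ the limit law is not Normal, already for fractional Brownian motion \cite{XY,NT}. Since the leading error in Theorem \ref{thm-k} is a shift, one can subtract it and recover the order found in \cite{TY} for a known mean.

\begin{corollary}\label{cor}
Assume Hypotheses \ref{h1} and \ref{h2}, $\beta\le3/4$, and $\psi(x)-\psi(1)=O(|x-1|)$ as $x\to1$. Then
\[
\tilde k=\hat k-\frac{\vartheta\,T^{2\beta-2}\,\hat k^{2\beta-1}}{2\beta C_\beta\Gamma(2\beta-1)}
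\qquad\text{satisfies}\qquad
d\Bigl(\frac{2\beta T(\tilde k-k)}{\sqrt k\,\sigma_\beta s_T}\Bigr)=O(\delta_T).
\]
\end{corollary}

We claim no lower bound for $\tilde k$, nor for $\hat k$ when $\vartheta=0$. Our second theorem concerns the mean coefficient.

\begin{theorem}\label{thm-mu}
Assume Hypothesis \ref{h1} with $\beta\in(1/2,1)$, and $\liminf_{T\to\infty}T^{-2\beta}R_T>0$. Then $d(\eta_T)=O(T^{-\beta})$ and $d(\eta_T^{LS})=O(T^{\beta-2})$. If $\mu=0$, these bounds improve to $O(T^{-1})$ and $O(T^{2\beta-3})$. Under Hypothesis \ref{h2} all four orders are exact:
\begin{align}
d(\eta_T)&\sim\begin{cases}\dfrac{|\mu|}{\sqrt{2\pi}}\,T^{-\beta},&\mu\ne0,\\[10pt]
\dfrac{\beta}{k\sqrt{2\pi e}}\,T^{-1},&\mu=0,\end{cases}\label{mu-me}\\[4pt]
d(\eta_T^{LS})&\sim\begin{cases}\dfrac{|\mu|\Lambda}{\sqrt{2\pi}\,k^2\alpha}\,T^{\beta-2},&\mu\ne0,\\[10pt]
\dfrac{\sup_z|P_0(z)|\phi(z)}{k^3\alpha}\,T^{2\beta-3},&\mu=0,\end{cases}\label{mu-ls}
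\end{align}
where $P_0$ is the nonzero polynomial $P_0(z)=\bigl((1-\beta)\Lambda+\beta^2\bigr)z-\beta(\Lambda-1)z^3$.
\end{theorem}

For $\beta=0.6$ and $\mu\ne0$, for instance, the exponents of \cite{CC} for $\kls$, $\hat\mu$, $\muls$ are $0.15$, $0.3$, $0.2$, and the exact ones are $0.3$, $0.6$, $1.4$. The Normal approximation of $\muls$ has error $o(1/T)$ for every $\beta$, although the estimator itself converges only at speed $T^{1-\beta}$.

The proofs in \cite{CC} combine the ratio bound of Kim and Park \cite{KP} with a lemma that discards small terms, at a cost in the rate. We keep those terms. For $k$, each event is written exactly as an inequality for one quadratic Gaussian functional. For $\muls$, an exact cancellation leaves a Normal variable plus a very small ratio, and only the conditional mean of that ratio contributes at first order.

\section{Preliminary}

Hypothesis \ref{h1} is in force from now on, and $T$ is large. Constants may depend on $k$, $\mu$ and the law of $G$, but not on $T$. We write
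\[
\tau=T^{2\beta-1},\qquad w(t)=(1+t)^{\beta-1},\qquad n_T=\alpha T+p_T/k^2,
\]
and, when $\beta\le3/4$,
\[
v_T=\alpha\sigma_\beta s_T/\sqrt k,\qquad h_T=v_T/(\alpha T).
\]
We always have $\tau\le s_T$ and $\int_0^Tw^2\le C\tau$. When $\beta\le3/4$,
\begin{equation}\label{sizes}
\frac\tau T+\frac1{s_T}\le Ch_T,\qquad h_T+\frac{\tau^2}{s_T^2}\le C\delta_T .
\end{equation}

We use the following standard facts; see \cite[Chapter 2]{NP}. Let $\HH$ be the Hilbert space associated with $G$ on $[0,T]$, so that $\langle f,g\rangle_\HH=\iint f(t)g(s)\gamma(t,s)\dif t\dif s$ for bounded $f,g$. Let $I_p$ be the $p$-th Wiener-It\^o integral and $\PP_p$ the sum of the chaoses of orders $0,\dots,p$. By hypercontractivity, the norms $\|\cdot\|_q$ of $L^q(\Omega)$, $2\le q<\infty$, are equivalent on $\PP_p$, with constants depending only on $p$ and $q$. A kernel $f\in\HH^{\odot2}$ is a self-adjoint Hilbert-Schmidt operator. If $\lambda_j$ are its eigenvalues, its Schatten norms are $\|f\|_{S_q}=(\sum|\lambda_j|^q)^{1/q}$. We have $\|f\|_{S_3}\le\|f\|_{S_2}$ and $\E[I_2(f)^2]=2\|f\|_{S_2}^2$.

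\begin{lemma}\label{lem-be}
If $F=\E F+I_1(g)+I_2(f)$ has variance $\sigma^2>0$, then
\[
d\bigl((F-\E F)/\sigma\bigr)\le C\sigma^{-3}\bigl(\|f\|_{S_3}^3+\|g\|_\HH^3\bigr)
\]
with an absolute constant $C$.
\end{lemma}
\begin{proof}
In an orthonormal eigenbasis of $f$, we have $F-\E F=\sum_j\xi_j$, where $\xi_j=\lambda_j(N_j^2-1)+g_jN_j$ and the $N_j$ are independent standard Normal variables. The classical Berry-Ess\'een inequality \cite[Section XVI.5]{Fel}, which passes to $L^2$-convergent series, bounds the distance by $C\sigma^{-3}\sum\E|\xi_j|^3$. Finally, $\E|\xi_j|^3\le C(|\lambda_j|^3+|g_j|^3)$ and $\sum|g_j|^3\le\|g\|_\HH^3$.
\end{proof}

\begin{lemma}\label{lem-shift}
Let $\beta\le3/4$ and $b_T^*\to0$. Suppose that, uniformly for $|z|\le\log T$,
\[
\Pro(\xi_T\le z)=\Phi\bigl(z-b_T^*+O(h_T(1+z^2))\bigr)+O(\delta_T).
\]
Then $\sup_{z\in\R}|\Pro(\xi_T\le z)-\Phi(z-b_T^*)|=O(\delta_T)$.
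\end{lemma}
\begin{proof}
Since $h_T\log^2T\to0$, for $|z|\le\log T$ the inner error changes $\Phi$ by at most $Ch_T(1+z^2)\sup_{|u-z|\le1}\phi(u)\le C\delta_T$. The remaining $z$ are handled by monotonicity, because $\Phi(1-\log T)=O(\delta_T)$.
\end{proof}

Let $K(t,s)=\E[X_tX_s]$, regarded also as an integral operator on $L^2(0,T)$. With $e_t(u)=e^{-k(t-u)}\mathbf 1_{[0,t]}(u)$, put
\[
Y_T=\int_0^T\bigl(X_t^2-K(t,t)\bigr)\dif t=I_2\Bigl(\int_0^Te_t\otimes e_t\dif t\Bigr).
\]
If $S:\HH\to L^2(0,T)$ is given by $Sg(t)=\langle g,e_t\rangle_\HH$, the kernel of $Y_T$ is $S^*S$, and $K=SS^*$. Hence the two have the same Schatten norms. Direct integration gives
\begin{equation}\label{kernel}
2k\int_0^Te_t(u)e_t(v)\dif t=e^{-k|u-v|}-e_T(u)e_T(v),\qquad u,v\in[0,T].
\end{equation}

Following the idea of \cite{CZ}, we compare $K$ with the fractional case. The stationary fractional Ornstein-Uhlenbeck covariance is
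\[
\rho(t)=\frac{C_\beta}{2k}\int_\R e^{-k|u|}|t-u|^{2\beta-2}\dif u .
\]
It is positive and positive definite, and $\rho(0)=\alpha$. Splitting the integral at $|u|=|t|/2$ shows that
\begin{equation}\label{rho}
\rho(t)=C_\beta k^{-2}|t|^{2\beta-2}\bigl(1+O(1/|t|)\bigr),\qquad |t|\to\infty .
\end{equation}

\begin{lemma}\label{lem-K}
We have $|K(t,s)-\rho(t-s)|\le Cw(t)w(s)$ and
\[
\int_0^TK(t,t)\dif t=n_T+O(1),\qquad \|K\|_{\mathrm{op}}\le C\tau,\qquad \|Y_T\|_2\le Cs_T .
\]
If $\beta\le3/4$, then $\Var Y_T=v_T^2+O(\tau^2)$ and $\|K\|_{S_3}^3\le Cs_T^3\delta_T$.
\end{lemma}
\begin{proof}
Write $K=K_0+K_\Psi$ according to the two terms of $\gamma$. Then $0\le K_0(t,s)\le\rho(t-s)$ and
\begin{equation}\label{K0}
K_0(t,s)=\rho(t-s)-e^{-kt}\rho(s)-e^{-ks}\rho(t)+\alpha e^{-k(t+s)} .
\end{equation}
Splitting at $u=t/2$ gives
\begin{equation}\label{w}
\int_0^te^{-k(t-u)}u^{\beta-1}\dif u\le Cw(t),
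\end{equation}
so $|K_\Psi(t,s)|\le Cw(t)w(s)$. As $\rho(t)+e^{-kt}\le Cw(t)$, the first claim follows. By \eqref{K0}, $\int_0^TK_0(t,t)\dif t=\alpha T+O(1)$. By \eqref{kernel}, $\int_0^TK_\Psi(t,t)\dif t=p_T/k^2-K_\Psi(T,T)/(2k)$. This proves the second claim.

Let $\rho_T$ be the operator on $L^2(0,T)$ with kernel $\rho(t-s)$, and let $\Delta=K-\rho_T$. Then $\|\rho_T\|_{\mathrm{op}}\le\int_{-T}^T\rho\le C\tau$ and $\|\Delta\|_{S_2}\le C\tau$, so $\|K\|_{\mathrm{op}}\le C\tau$. Moreover $|\langle\rho_T,\Delta\rangle_{S_2}|\le C\langle w,\rho_Tw\rangle_{L^2}\le C\tau^2$. Therefore
\[
\Var Y_T=2\|K\|_{S_2}^2=4\int_0^T(T-u)\rho(u)^2\dif u+O(\tau^2).
\]
By \eqref{rho}, this is $O(\tau^2)$ if $\beta>3/4$. If $\beta=3/4$, it is $4C_\beta^2k^{-4}T\log T+O(T)=v_T^2+O(\tau^2)$. If $\beta<3/4$, it is $2T\int_\R\rho^2+O(\tau^2)$. The Fourier transform of $\rho$ is $2C_\beta\Gamma(2\beta-1)\sin(\pi\beta)|x|^{1-2\beta}/(k^2+x^2)$, so in the last case Plancherel's theorem and the reflection formula give
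\[
2\int_\R\rho^2=\frac{8\alpha^2\sin^2\pi\beta}{\pi k}\int_0^\infty\frac{x^{2-4\beta}\dif x}{(1+x^2)^2}
=\frac{\alpha^2(4\beta-1)}{k}\Bigl(1-\frac1{\cos2\pi\beta}\Bigr)=\frac{\alpha^2\sigma_\beta^2}{k}.
\]
This proves the claims on $Y_T$.

Since $\rho_T$ is a nonnegative operator, Young's inequality, used as in \cite{BBNP}, yields
\[
\|\rho_T\|_{S_3}^3=\int_{[0,T]^3}\rho(t-s)\rho(s-u)\rho(u-t)\dif t\dif s\dif u\le T\Bigl(\int_{-T}^T\rho^{3/2}\Bigr)^2 .
\]
The right side is $O(T)$, $O(T\log^2T)$ or $O(\tau^3)$ according as $\beta<2/3$, $\beta=2/3$ or $\beta>2/3$. For $\beta\le3/4$ it is thus $O(s_T^3\delta_T)$, and so is $\|\Delta\|_{S_3}^3\le C\tau^3$.
\end{proof}

All four estimators can be expressed through $G_T$, $V_T$ and
\[
D_T=\int_0^T(V_t-\hat\mu)^2\dif t,\qquad J_T=V_T\hat\mu-\int_0^TV_t\dif V_t .
\]
The next proposition shows that $J_T$ is almost deterministic. For the fractional Ornstein-Uhlenbeck process this observation is due to Hu and Nualart \cite{HN}.

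\begin{proposition}\label{prop-rep}
There are $W_T,W_T'\in\PP_2$, bounded in $L^2(\Omega)$, such that
\begin{equation}\label{DJ}
D_T=n_T+Y_T-\frac{G_T^2}{k^2T}+W_T,\qquad J_T=kn_T+W_T' .
\end{equation}
If $\mu=0$, both are linear combinations of $1$, $X_T^2$ and $X_TG_T/T$ with bounded deterministic coefficients. Almost surely $D_T>0$, $J_T\ne0$, and
\begin{gather}
\hat k=k\Bigl(\frac{D_T}{\alpha T}\Bigr)^{-\frac1{2\beta}},\qquad \kls=\frac{J_T}{D_T},\label{rep-k}\\
kT(\hat\mu-\mu)=G_T-V_T,\qquad kT(\muls-\mu)=G_T+\frac{V_T(kD_T-J_T)}{J_T}.\label{rep-mu}
\end{gather}
\end{proposition}
\begin{proof}
Integrating \eqref{sde} gives the first identity in \eqref{rep-mu}. Hence
\[
D_T=\int_0^T(X_t-\mu e^{-kt})^2\dif t-\frac{(G_T-V_T)^2}{k^2T},
\]
which is the first identity in \eqref{DJ} with
\[
W_T=\int_0^TK(t,t)\dif t-n_T+\int_0^T\bigl(\mu^2e^{-2kt}-2\mu e^{-kt}X_t\bigr)\dif t+\frac{2G_TV_T-V_T^2}{k^2T}.
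\]
By \eqref{kernel}, $\int_0^TX_t\dif G_t=\frac12I_2(e^{-k|u-v|})=kY_T+\frac12(X_T^2-K(T,T))$. The terms of $\int_0^TV_t\dif V_t$ which contain $\mu(1-e^{-kt})$ obey ordinary integration by parts. Therefore
\[
\int_0^TV_t\dif V_t=\tfrac12V_T^2-c_T,\qquad c_T=k\int_0^TK(t,t)\dif t+\tfrac12K(T,T),
\]
and we take $W_T'=c_T-kn_T+V_T\hat\mu-V_T^2/2$. The Gaussian variables $X_t$, $V_T$, $\hat\mu$ and $G_T/T$ are bounded in $L^4(\Omega)$. The claims on $W_T$ and $W_T'$ now follow from Lemma \ref{lem-K}; for $\mu=0$ use $V_T=X_T$ and $\hat\mu=(G_T-X_T)/(kT)$.

If $D_T=0$, then $V_T=V_0=0$, which has probability zero because $K(T,T)\to\alpha$. The variable $J_T$ is a polynomial in a Gaussian vector and has nonzero mean, so $J_T\ne0$ almost surely. The definitions give \eqref{rep-k} and $\muls=\hat\mu+V_TD_T/(TJ_T)$, whence the second identity in \eqref{rep-mu}.
\end{proof}

For the estimators of $\mu$ we need the regression of $X$ on $G_T$.

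\begin{lemma}\label{lem-a}
Suppose that $\liminf T^{-2\beta}R_T>0$. Put $Z_T=G_T/\sqrt{R_T}$, $a_T(t)=\E[X_tZ_T]$ and
\[
A_0=a_T(T),\qquad A_1=\int_0^Ta_T(t)^2\dif t,\qquad A_2=\int_0^TK(t,T)a_T(t)\dif t .
\]
Then $A_0=O(T^{\beta-1})$, $A_1=O(\tau)$ and $A_2=O(T^{3\beta-2})$. Under Hypothesis \ref{h2},
\[
T^{1-\beta}A_0\to\frac\beta k,\qquad \frac{A_1}{\tau}\to\frac{\Lambda}{k^2},\qquad
T^{2-3\beta}A_2\to\frac{(4\beta-1)\Lambda-\beta^2}{2k^3}.
\]
\end{lemma}
\begin{proof}
For $u\le T$ we have $|\int_0^T\gamma(u,v)\dif v|\le CT^\beta u^{\beta-1}$. So \eqref{w} gives $|a_T(t)|\le Cw(t)$ on $[0,T]$. Together with $|K(t,T)|\le C(T-t)^{2\beta-2}+Cw(t)w(T)$, this gives the three bounds.

Now assume Hypothesis \ref{h2}. The function
\[
r(u)=C_\beta\frac{u^{2\beta-1}+(1-u)^{2\beta-1}}{2\beta-1}+u^{2\beta-1}\int_0^{1/u}x^{\beta-1}\psi(x)\dif x
\]
is continuous on $(0,1]$. By homogeneity, $\int_0^s\gamma(t,v)\dif v=s^{2\beta-1}r(t/s)$ for $0<t\le s$. Hence $1=R(1,1)=2\int_0^1t^{2\beta-1}r(1)\dif t$, that is, $r(1)=\beta$. The square of $s\mapsto\int_0^s\gamma(t,v)\dif v$ is absolutely continuous, so
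\[
r(t)^2=\beta^2t^{4\beta-2}+2\int_t^1s^{2\beta-1}r(t/s)\gamma(t,s)\dif s .
\]
Integrating over $t\in(0,1)$ and substituting $t=sx$ in the last term, we get
\begin{equation}\label{ident}
(4\beta-1)\Lambda=\beta^2+2\int_0^1r(x)\gamma(x,1)\dif x .
\end{equation}

Let $\mathcal E_Tg(x)=T\int_0^xe^{-kT(x-u)}g(u)\dif u$. The operators $k\mathcal E_T$ are contractions of $L^2(0,1)$ and form an approximate identity. By scaling, $T^{1-\beta}a_T(Tx)=\mathcal E_Tr(x)$. This function is bounded by $Cx^{\beta-1}$, and it tends to $r(x)/k$ in $L^2(0,1)$ and at each $x\in(0,1]$. This gives the first two limits. Next,
\[
T^{2-3\beta}A_2=\int_0^1T^{2-2\beta}(K_0+K_\Psi)(Tx,T)\,\mathcal E_Tr(x)\dif x .
\]
By \eqref{rho} and \eqref{K0}, $T^{2-2\beta}K_0(Tx,T)\to C_\beta k^{-2}(1-x)^{2\beta-2}$ on $(0,1)$, with the bound $C(1-x)^{2\beta-2}$. So dominated convergence applies to this part. For the other part,
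\[
T^{2-2\beta}K_\Psi(T\,\cdot\,,T)=\mathcal E_T\Bigl(T\int_0^1e^{-kT(1-v)}\Psi(\cdot,v)\dif v\Bigr).
\]
Here $\|\Psi(\cdot,v)\|_{L^2(0,1)}\le Cv^{\beta-1}$. Since dilations act continuously on $L^2$, we have $\Psi(\cdot,v)=v^{2\beta-2}\Psi(\cdot/v,1)\to\Psi(\cdot,1)$ in $L^2(0,1)$ as $v\to1$. The last display therefore tends to $k^{-2}\Psi(\cdot,1)$ in $L^2(0,1)$. Thus $T^{2-3\beta}A_2\to k^{-3}\int_0^1\gamma(x,1)r(x)\dif x$, and \eqref{ident} finishes the proof.
\end{proof}

\section{Exact Berry-Ess\'een rates of moment estimators}

We begin with the sample mean, which is Gaussian.

\begin{proof}[Proof of formula \eqref{mu-me} and of the bounds on $d(\eta_T)$]
By \eqref{rep-mu}, the variable $\eta_T=Z_T-V_T/\sqrt{R_T}$ is Normal, with mean and variance
\[
m=-\frac{\mu(1-e^{-kT})}{\sqrt{R_T}},\qquad \sigma^2=1-\frac{2A_0}{\sqrt{R_T}}+\frac{K(T,T)}{R_T}.
\]
Lemma \ref{lem-a} gives $\sigma-1=O(1/T)$. By Taylor's formula, uniformly in $z$,
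\[
\Pro(\eta_T\le z)-\Phi(z)=-\bigl(m+(\sigma-1)z\bigr)\phi(z)+O\bigl(m^2+(\sigma-1)^2\bigr).
\]
This gives the upper bounds. Under Hypothesis \ref{h2} we have $\sigma-1\sim-\beta/(kT)$, because $T^{-2\beta}=o(1/T)$. The right side is then $(\mu T^{-\beta}+\beta z/(kT))\phi(z)+o(1/T)$. It remains to use $\sup\phi=(2\pi)^{-1/2}$ and $\sup|z|\phi(z)=(2\pi e)^{-1/2}$.
\end{proof}

Both estimators of $k$ are governed by the following approximation of $D_T$.

\begin{proposition}\label{prop-D}
Let $\beta\le3/4$ and $c>0$. Uniformly in $x\in\R$ and in $W\in\PP_2$ with $\|W\|_2\le c$,
\[
\Pro(n_T-D_T+W\le v_Tx)=\Phi(x-b_T^{LS})+O(\delta_T).
\]
\end{proposition}
\begin{proof}
By \eqref{DJ}, $F:=n_T-D_T+W=-Y_T+G_T^2/(k^2T)+W-W_T$. Thus
\begin{equation}\label{meanF}
\E F/v_T=b_T^{LS}+O(1/s_T).
\end{equation}
Let $q(t)=\E[X_tG_T]$. With norms taken in $L^2(0,T)$,
\[
\|q\|^2=\E\Bigl[G_T\int_0^Tq(t)X_t\dif t\Bigr]\le\bigl(R_T\|K\|_{\mathrm{op}}\bigr)^{1/2}\|q\| .
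\]
Hence $\Cov(Y_T,G_T^2/T)=2\|q\|^2/T=O(\tau^2)$. Also $\Var(G_T^2/T)=O(\tau^2)$, and the covariances involving $W-W_T$ are $O(s_T)$ by the Cauchy-Schwarz inequality. Lemma \ref{lem-K} and \eqref{sizes} give
\begin{equation}\label{varF}
\Var F=v_T^2+O(\tau^2+s_T)=v_T^2\bigl(1+O(\delta_T)\bigr).
\end{equation}
Write $F=\E F+I_1(g)+I_2(f)$. Since $\|F+Y_T\|_2\le C\tau$, we have $\|g\|_\HH\le C\tau$ and $\|f\|_{S_3}\le\|K\|_{S_3}+C\tau$. By Lemmas \ref{lem-be} and \ref{lem-K}, $F/v_T$ is within Kolmogorov distance $C\delta_T$ of the Normal law with the same mean and variance. By \eqref{meanF} and \eqref{varF}, that law is within $C\delta_T$ of $\mathcal N(b_T^{LS},1)$.
\end{proof}

\begin{proof}[Proof of formula \eqref{k-me}]
Note that $\zeta_T=2\beta(\hat k/k-1)/h_T$, and let $|z|\le\log T$. By \eqref{rep-k}, $\zeta_T\le z$ if and only if $D_T\ge\alpha T(1+h_Tz/(2\beta))^{-2\beta}$. This is the event $n_T-D_T\le v_Tx$, with
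\[
x=\frac{p_T}{k^2v_T}+\frac{1-(1+h_Tz/(2\beta))^{-2\beta}}{h_T}=b_T^{LS}-b_T+z+O(h_Tz^2).
\]
Apply Proposition \ref{prop-D} with $W=0$, and then Lemma \ref{lem-shift}.
\end{proof}

The next lemma evaluates the bias for self-similar noise.

\begin{lemma}\label{lem-p}
Under Hypothesis \ref{h2}, $b_T^{LS}=\tau/(k^2v_T)$. If $\psi$ is continuous at $1$, then $b_T/b_T^{LS}\to\vartheta$. If $\psi(x)-\psi(1)=O(|x-1|)$, then $b_T=\vartheta b_T^{LS}+O(1/s_T)$.
\end{lemma}
\begin{proof}
We have $R_T/T=\tau$ and
\[
p_T=\int_0^Tt^{2\beta-2}\chi(t)\dif t,\qquad \chi(t)=kt\int_0^1e^{-kt(1-x)}x^{\beta-1}\psi(x)\dif x .
\]
The function $\chi$ is bounded. As $t\to\infty$, $\chi(t)-\psi(1)$ is $o(1)$ in the first case and $O(1/t)$ in the second. Hence $p_T-\psi(1)\tau/(2\beta-1)$ is $o(\tau)$ and $O(1)$, respectively.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $\tilde k=g(\hat k)$, where $g(x)=x-\varepsilon x^{2\beta-1}$ and $\varepsilon=\vartheta T^{2\beta-2}/(2\beta\alpha k^{2\beta})=O(h_T)$. The function $g$ vanishes at $0$ and tends to infinity. It is increasing if $\varepsilon\le0$ and convex if $\varepsilon>0$. So for $y>0$ the equation $g(x)=y$ has a single positive root $x$, and $\tilde k\le y$ is equivalent to $\hat k\le x$.

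Take $y=k(1+h_Tz/(2\beta))$ with $|z|\le\log T$. Then $x=y+O(h_T)$, and so $x=y+\varepsilon k^{2\beta-1}+O(h_T^2(1+|z|))$. Since $2\beta\varepsilon k^{2\beta-2}/h_T=\vartheta b_T^{LS}$, Lemma \ref{lem-p} and \eqref{sizes} give
\[
\Pro(\tilde k\le y)=\Pro\bigl(\zeta_T\le z+b_T+O(h_T(1+|z|))\bigr),
\]
where the error term is deterministic. Now use \eqref{k-me}, and Lemma \ref{lem-shift} with $b_T^*=0$.
\end{proof}

\section{Exact Berry-Ess\'een rates of least squares estimators}

We first expand the law of a Normal variable perturbed by a small ratio. That the first correction is a conditional expectation is a classical principle; see Watanabe \cite{Wat} and Sakamoto and Yoshida \cite{SY}. We give an elementary proof of the version we need, which requires no negative moments of the denominator.

\begin{theorem}\label{thm-ratio}
Fix $p\ge1$. Let $Z_T$ belong to the first chaos and have variance $1$, and let $F_T,H_T\in\PP_p$ satisfy $\|F_T\|_2+\|H_T\|_2=O(1/T)$. Let $m_T$ be the polynomial $m_T(z)=\E[F_T\mid Z_T=z]$. Then for every $\varepsilon>0$, uniformly over Borel sets $B\subset\R$,
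\[
\Pro\Bigl(Z_T+\frac{F_T}{1+H_T}\in B\Bigr)=\int_B\bigl(\phi-(m_T\phi)'\bigr)(y)\dif y+O(T^{\varepsilon-2}).
\]
\end{theorem}
\begin{proof}
Let $\mathcal G$ be generated by the elements of the first chaos orthogonal to $Z_T$; it is independent of $Z_T$. Write $F_T=F(Z_T)$ and $H_T=H(Z_T)$, where $F$ and $H$ are polynomials of degree at most $p$ with $\mathcal G$-measurable coefficients. Their coefficients in the orthonormal Hermite basis lie in $\PP_p$ and have $L^2$ norm $O(1/T)$. Also $m_T(z)=\E F(z)$.

Fix $\kappa\in(0,1/5)$ and put $L=\log T$. Let $\Omega_T\in\mathcal G$ be the event that all these coefficients have modulus at most $T^{\kappa-1}$. By hypercontractivity, Markov's inequality and the Gaussian tail bound,
\begin{equation}\label{bad}
\Pro(\Omega_T^c)+\Pro(|Z_T|>L)=O(T^{-N})\quad\text{for every }N .
\end{equation}
On $\Omega_T$, the function $u=F/(1+H)$ is smooth on $[-2L,2L]$. On that interval it satisfies, with deterministic constants,
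\[
|u|+|u'|+|u''|=O(T^{2\kappa-1}),\qquad |u-F|+|u'-F'|=O(T^{4\kappa-2}).
\]
So $z\mapsto z+u(z)$ is increasing on $[-2L,2L]$, and its image contains $[-L,L]$. Its inverse $g$ satisfies, for $|y|\le L$,
\begin{align*}
g(y)&=y-u(g(y))=y-F(y)+O(T^{4\kappa-2}),\\
g'(y)&=\bigl(1+u'(g(y))\bigr)^{-1}=1-F'(y)+O(T^{4\kappa-2}).
\end{align*}
Put $\xi=Z_T+u(Z_T)$ and let $B\subset[-L,L]$. On $\Omega_T$ we obtain
\[
\Pro\bigl(\xi\in B,\ |Z_T|\le2L\mid\mathcal G\bigr)=\int_B\phi(g)g'=\int_B\bigl(\phi-(F\phi)'\bigr)+O(T^{5\kappa-2}).
\]
Take expectations. By \eqref{bad} and the Cauchy-Schwarz inequality, the restrictions to $\Omega_T$ and to $|Z_T|\le2L$ can be dropped at a cost $O(T^{-2})$. This proves the formula for $B\subset[-L,L]$, with error $O(T^{5\kappa-2})$.

Finally, $\phi-(m_T\phi)'$ has integral $1$, and its $L^1$ norm outside $[-L,L]$ is $O(T^{-2})$. The case $B=[-L,L]$ therefore gives $\Pro(|\xi|>L)=O(T^{5\kappa-2})$, and the formula extends to all $B$. Since $\kappa$ is arbitrarily small, the proof is complete.
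\end{proof}

The estimator $\kls$ needs only Proposition \ref{prop-D}.

\begin{proof}[Proof of formulas \eqref{k-ls}, \eqref{k-dist} and \eqref{k-lim}]
Note that $\zeta_T^{LS}=(\kls/k-1)/h_T$, and let $|z|\le\log T$, so that $1+h_Tz\ge1/2$. As in \cite{KP}, we clear the denominator: $\zeta_T^{LS}\le z$ if and only if $J_T\le k(1+h_Tz)D_T$. By \eqref{DJ}, this is the event
\[
n_T-D_T+\frac{W_T'}{k(1+h_Tz)}\le v_Tx,\qquad x=\frac{n_T}{\alpha T}\cdot\frac z{1+h_Tz}.
\]
Since $n_T/(\alpha T)=1+O(\tau/T)$, \eqref{sizes} gives $x=z+O(h_T(1+z^2))$. The third term on the left is bounded in $L^2(\Omega)$ uniformly in $z$. Proposition \ref{prop-D} and Lemma \ref{lem-shift} now give \eqref{k-ls}.

Since $\sup_z|\Phi(z-b)-\Phi(z)|=|b|/\sqrt{2\pi}+O(b^2)$ and $|b_T|+b_T^{LS}\le C\tau/s_T$, formula \eqref{k-dist} follows from \eqref{k-me}, \eqref{k-ls} and \eqref{sizes}. Lemma \ref{lem-p} and $\delta_T=o(\tau/s_T)$ then give \eqref{k-lim}. This completes the proof of Theorem \ref{thm-k}.
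\end{proof}

We turn to $\muls$, under the assumptions of Theorem \ref{thm-mu}, with $Z_T$ as in Lemma \ref{lem-a}. By \eqref{DJ},
\begin{equation}\label{M}
M_T:=kD_T-J_T=kY_T-\frac{R_T}{kT}Z_T^2+W_T'',\qquad W_T''=kW_T-W_T' .
\end{equation}
In the next lemma, bounds and limits of polynomials refer to their coefficients.

\begin{lemma}\label{lem-Q}
The polynomial $Q_T(z)=\E[V_TM_T\mid Z_T=z]$ is $O(\tau)$, and it is $O(T^{3\beta-2})$ if $\mu=0$. Under Hypothesis \ref{h2}, with $P_1(z)=\Lambda-(\Lambda-1)z^2$,
\[
\frac{Q_T}{\tau}\to-\frac\mu kP_1,\qquad\text{and, if }\mu=0,\qquad \frac{Q_T}{T^{3\beta-2}}\to-\frac{P_0}{k^2}.
\]
\end{lemma}
\begin{proof}
Write $X_t=a_T(t)Z_T+X_t'$. The centered Gaussian process $X'$ is independent of $Z_T$ and has covariance $K(t,s)-a_T(t)a_T(s)$. Hence
\[
\E[Y_T\mid Z_T=z]=A_1(z^2-1),\qquad \E[X_TY_T\mid Z_T=z]=A_0A_1(z^3-3z)+2A_2z .
\]
By \eqref{M}, $Q_T=\mu(1-e^{-kT})Q^{(1)}+Q^{(2)}+Q^{(3)}$, where
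\begin{align*}
Q^{(1)}(z)&=kA_1(z^2-1)-\frac{R_T}{kT}z^2,\\
Q^{(2)}(z)&=kA_0A_1(z^3-3z)+2kA_2z-\frac{R_T}{kT}A_0z^3,\\
Q^{(3)}(z)&=\E[V_TW_T''\mid Z_T=z].
\end{align*}
Lemma \ref{lem-a} gives $Q^{(1)}=O(\tau)$ and $Q^{(2)}=O(T^{3\beta-2})=o(\tau)$. Since $V_TW_T''\in\PP_3$ is bounded in $L^2(\Omega)$, we have $Q^{(3)}=O(1)=o(\tau)$.

If $\mu=0$, Proposition \ref{prop-rep} shows that $V_TW_T''$ is a combination of $X_T$, $X_T^3$ and $T^{\beta-1}Z_TX_T^2$ with bounded coefficients. The conditional expectations of the first two are $A_0z$ and $A_0^3z^3+3A_0z\Var X_T'$. So in this case $Q^{(3)}=O(T^{\beta-1})=o(T^{3\beta-2})$.

Under Hypothesis \ref{h2}, Lemma \ref{lem-a} gives $Q^{(1)}/\tau\to-P_1/k$ and
\[
k^2T^{2-3\beta}Q^{(2)}(z)\to\beta\Lambda(z^3-3z)+\bigl((4\beta-1)\Lambda-\beta^2\bigr)z-\beta z^3=-P_0(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of formula \eqref{mu-ls} and of the bounds on $d(\eta_T^{LS})$]
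By \eqref{DJ} and \eqref{rep-mu},
\[
\eta_T^{LS}=Z_T+\frac{F_T}{1+H_T},\qquad F_T=\frac{V_TM_T}{kn_T\sqrt{R_T}}\in\PP_3,\qquad H_T=\frac{W_T'}{kn_T}\in\PP_2 .
\]
As $n_T\sim\alpha T$, we have $\|H_T\|_2=O(1/T)$. By \eqref{M}, Lemma \ref{lem-K} and hypercontractivity, $\|V_TM_T\|_2\le Cs_T$. Since $s_T=o(T^\beta)$ for every $\beta\in(1/2,1)$, also $\|F_T\|_2=O(1/T)$. Apply Theorem \ref{thm-ratio} with $B=(-\infty,z]$ and $\varepsilon<2\beta-1$. Uniformly in $z$,
\[
\Pro(\eta_T^{LS}\le z)-\Phi(z)=-\frac{Q_T(z)\phi(z)}{kn_T\sqrt{R_T}}+o(T^{2\beta-3}).
\]
Since $2\beta-3<\beta-2$, Lemma \ref{lem-Q} gives the two upper bounds. Under Hypothesis \ref{h2} it gives, uniformly in $z$,
\[
\Pro(\eta_T^{LS}\le z)-\Phi(z)=
\begin{cases}
\dfrac{\mu\,T^{\beta-2}}{k^2\alpha}\bigl(P_1(z)\phi(z)+o(1)\bigr),&\mu\ne0,\\[10pt]
\dfrac{T^{2\beta-3}}{k^3\alpha}\bigl(P_0(z)\phi(z)+o(1)\bigr),&\mu=0 .
\end{cases}
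\]
Finally, $\Lambda\ge1$ implies $|P_1(z)|\le\Lambda\max\{1,z^2\}\le\Lambda e^{z^2/2}$, with equality at $z=0$. Hence $\sup|P_1|\phi=\Lambda/\sqrt{2\pi}$, and the proof of Theorem \ref{thm-mu} is complete.
\end{proof}

\begin{remark}
Theorem \ref{thm-ratio} is uniform over Borel sets. So the total variation distance between $\eta_T^{LS}$ and $\mathcal N(0,1)$ has the same exact orders, with $\sup|P_i|\phi$ replaced by $\frac12\int_\R|(P_i\phi)'|$ for $i=0,1$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Vas} O. Vasicek, An equilibrium characterization of the term structure, \emph{J. Financial Econom.} 5 (1977), 177--188.
\bibitem{CZ} Y. Chen and H. Zhou, Parameter estimation for an Ornstein-Uhlenbeck process driven by a general Gaussian noise, \emph{Acta Math. Sci.} 41 (2021), 573--595; arXiv:2002.09641.
\bibitem{CC} Y. Chen and Y. Cheng, The Berry-Ess\'een upper bounds of Vasicek model estimators, arXiv:2205.14632 (2022).
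\bibitem{XY} W. Xiao and J. Yu, Asymptotic theory for estimating drift parameters in the fractional Vasicek model, \emph{Econometric Theory} 35 (2019), 198--231.
\bibitem{NT} I. Nourdin and T. T. D. Tran, Statistical inference for Vasicek-type model driven by Hermite processes, \emph{Stochastic Process. Appl.} 129 (2019), 3774--3791.
\bibitem{Pei} X. Pei, Parameter estimation for Vasicek model driven by a general Gaussian noise, arXiv:2009.09332 (2020).
\bibitem{Dou} S. Douissi, Berry-Ess\'een bounds for fractional Vasicek-type processes: continuous and high-frequency regimes, arXiv:2611.23985 (2026).
\bibitem{TY} C. A. Tudor and N. Yoshida, Asymptotic expansion of the drift estimator for the fractional Ornstein-Uhlenbeck process, arXiv:2403.00967 (2024).
\bibitem{KP} Y. T. Kim and H. S. Park, Optimal Berry-Esseen bound for statistical estimations and its application to SPDE, \emph{J. Multivariate Anal.} 155 (2017), 284--304.
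\bibitem{NP} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus}, Cambridge University Press, 2012.
\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.
\bibitem{BBNP} H. Bierm\'e, A. Bonami, I. Nourdin and G. Peccati, Optimal Berry-Esseen rates on the Wiener space: the barrier of third and fourth cumulants, \emph{ALEA} 9 (2012), 473--500.
\bibitem{HN} Y. Hu and D. Nualart, Parameter estimation for fractional Ornstein-Uhlenbeck processes, \emph{Statist. Probab. Lett.} 80 (2010), 1030--1038.
\bibitem{Wat} S. Watanabe, Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels, \emph{Ann. Probab.} 15 (1987), 1--39.
\bibitem{SY} Y. Sakamoto and N. Yoshida, Expansion of perturbed random variables based on generalized Wiener functionals, \emph{J. Multivariate Anal.} 59 (1996), 34--59.
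\end{thebibliography}

\end{document}
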